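\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}

\title{Why Bonus Contracts Converge Slowly:\\ A Short Proof of the Rate for Incentivizing Human Annotators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
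\maketitle

\begin{abstract}
A company that buys preference labels for a large language model (LLM) cannot see how carefully an annotator works, so it must base her pay on $n$ inspected samples. Liu, Wang, Ma and Li showed that, when annotation quality is a continuous choice, the best binary contract falls short of the perfect-monitoring benchmark by $\Theta(1/\sqrt{\cI n\log n})$, where $\cI$ is the Fisher information of one sample. We give a short, self-contained proof of this theorem under the same assumptions, for both the restricted and the unrestricted second-best problems. The lower bound comes from truncating the score in the annotator's first-order condition, and it requires no knowledge of the optimal contract. The upper bound comes from one explicit contract and a one-sided estimate of its threshold. The only probabilistic tools are the inequalities of Chebyshev and Hoeffding. As an extension, we determine the exact leading constant of the gap.
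\end{abstract}

\section{Introduction}

The alignment of LLMs relies on preference labels produced by paid annotators. Careful labeling takes effort, and the company that pays for it can inspect only a small part of the work. A natural arrangement is a binary contract, under which the annotator earns a bonus if the inspected samples pass a test. An annotator who dislikes risk must be compensated for the chance of failing, so the company does worse than it would if it could observe quality. How fast does this loss vanish as the number $n$ of inspected samples grows?

\citet{liu2025humans} answer this question in a principal-agent model with a continuous quality level $\eta\in[0,1]$. Their main theorem states that the loss under the best binary contract is $\Theta(1/\sqrt{\cI n\log n})$, where $\cI$ is the Fisher information of a single sample. Their proof first shows that an optimal binary contract is essentially a threshold rule. It then analyzes threshold rules through two-sided estimates of binomial tails and their derivatives.

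In this paper, we show that both steps can be avoided. Let $u$ be the annotator's utility from her wage, and let $S$ be the score of the inspected data. Her first-order condition says that $\Cov(u,S)$ equals her marginal cost of effort, which is of constant order. Outside a negligible event, $|S|=O(\sqrt{\cI n\log n})$. Hence \emph{every} contract that induces a quality near the first-best one satisfies
\[
\EE|u-\EE u|=\Omega\big(1/\sqrt{\cI n\log n}\big).
\]
If $u$ takes two values at distance $\Delta$, then $\Var(u)=\frac{\Delta}{2}\,\EE|u-\EE u|$, and $\Delta$ must cover the cost of effort. The company's loss is at least a constant times $\Var(u)$, so the lower bound follows. For the upper bound we use the same first-order condition with a contract that withholds the bonus only when $-S$ is at least about $\sqrt{\cI n\log n}$.

Section~\ref{sec:setup} recalls the model. Section~\ref{sec:contracts} states the theorem and compares the two proofs. It also records two supplements on which the theorem does not depend: the $1/(\cI n)$ bounds for linear and general contracts, and the exact constant for binary contracts. Complete proofs are in Appendix~\ref{apd:proofs}.

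\subsection{Related literature}

\paragraph{Contract design.}
The expression of incentives through the score goes back to \citet{holmstrom1979} and \citet{mirrlees1999}, and the latter introduced the idea of approaching the first-best by rare punishments. With finitely many actions, \citet{frick2023} prove that binary contracts with a lenient cutoff converge to the first-best at the optimal, exponential rate. The reduction of the gap to a variance is standard, and it appears both there and in \citet{liu2025humans}.

The closest work is \citet{liu2025humans}, to whom the model and Theorem~\ref{thm:binary} are due. From their analysis we keep the use of a threshold contract, the single-peaked shape of its marginal incentive, and the comparison with zero effort that bounds the bonus from below. Solving the first-order condition for the bonus is also how they compute contracts numerically. The follow-up paper \citet{liu2025golden} carries the rate over to tests based on maximum likelihood estimators for more general signals. We stay with the Bernoulli signals of the original theorem.

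\paragraph{Rare events and binomial tails.}
The fact that a rare event has small covariance with a sum of independent bits is known as the level-1 inequality, or Chang's lemma \citep{talagrand1996,chang2002,impagliazzo2012}. Our truncation is borrowed from its textbook proof \citep[Section~5.4]{odonnell2014}. Estimating binomial probabilities through the ratio of consecutive terms is classical \citep[Chapters~VI and~VII]{feller1968}. The two expressions that we use for the derivative of a binomial tail amount to an identity of de Moivre \citep{diaconis1991}. We derive what we need from these ideas directly. Our contribution is to show that they settle the contracting problem without solving for the optimal contract.

\section{Problem Setup}
\label{sec:setup}

\subsection{Monitoring model}

The annotator (the agent) privately chooses a quality $\eta\in[0,1]$. The company (the principal) observes independent pass/fail outcomes $\bm A=(A_1,\dots,A_n)\in\{0,1\}^n$ with
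\[
\PP_\eta(A_i=1)=p(\eta)\coloneqq\frac{1+c\eta}{2}.
\]
The parameter $c\in(0,1]$ describes the monitoring method. Both expert-based and self-consistency monitoring take this form in \citet{liu2025humans}. Let $X\coloneqq\sum_i A_i$. For $0<\eta<1$ and $p=p(\eta)$, the score of the data and the Fisher information of one sample are
\[
S_\eta\coloneqq\frac{c\,(X-np)}{2p(1-p)},\qquad
\cI(\eta)\coloneqq\frac{c^2}{4p(1-p)}=\frac{c^2}{1-c^2\eta^2}.
\]
Thus $\EE_\eta S_\eta=0$ and $\EE_\eta S_\eta^2=n\cI(\eta)$. Differentiating the likelihood $p^X(1-p)^{n-X}$ shows that, for any function $Y$ of $\bm A$,
\begin{equation}
\label{eq:score}
\frac{\mathrm d}{\mathrm d\eta}\EE_\eta[Y]=\EE_\eta[YS_\eta].
\end{equation}

\subsection{Principal-agent model}

A contract $F_n$ pays a wage $F_n(\bm A)\in[\underline w,\overline w]$. The agent's utility is $G_a(F_n)-E(\eta)$, where $E$ is her cost of effort, and her outside option is $U_0$. The principal's utility is $\mu(\eta)-F_n$. We call $(G_a,E,\mu,U_0,\underline w,\overline w)$ the \emph{primitives}. They include neither $c$ nor $n$.

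\begin{assumption}
\label{assm:shape}
The functions $G_a$, $E$ and $\mu$ are twice continuously differentiable, with $G_a'>0$, $G_a''<0$, $E'>0$, $E''\ge0$, $\mu'\ge0$ and $\mu''\le0$.
\end{assumption}

\begin{assumption}
\label{assm:range}
$G_a(\underline w)<U_0+E(0)$ and $U_0+E(1)<G_a(\overline w)$.
\end{assumption}

We describe a contract by the monetary utility $u\coloneqq G_a(F_n)$ that it delivers. This takes values in $J\coloneqq[G_a(\underline w),G_a(\overline w)]$, and the wage is $h(u)$, where $h\coloneqq G_a^{-1}$ has $h'>0$ and $h''>0$ on $J$. The function
\[
W(\eta)\coloneqq\mu(\eta)-h\big(U_0+E(\eta)\big)
\]
is strictly concave, so it has a unique maximizer $\eta^*$ on $[0,1]$, the first-best quality.

\begin{assumption}
\label{assm:interior}
$0<\eta^*<1$.
\end{assumption}

These are the assumptions of \citet{liu2025humans}. Their remaining requirement, i.i.d.\ samples with a smooth likelihood, holds automatically here. We write $\cI\coloneqq\cI(\eta^*)$, $p^*\coloneqq p(\eta^*)$ and $u^*\coloneqq U_0+E(\eta^*)$.

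A pair $(u,\eta)$ is \emph{feasible} if it satisfies individual rationality and incentive compatibility:
\[
\text{(IR)}\quad \EE_\eta[u]-E(\eta)\ge U_0,\qquad\qquad
\text{(IC)}\quad \eta\in\operatorname*{arg\,max}_{\eta'\in[0,1]}\big\{\EE_{\eta'}[u]-E(\eta')\big\}.
\]
The principal's payoff is $\mu(\eta)-\EE_\eta[h(u)]$. Its supremum under (IR) alone is the \emph{first-best} value $\cC$. Its supremum over feasible pairs is the \emph{second-best} value $\cC_n$, and its supremum over feasible pairs with $\eta=\eta^*$ is the \emph{restricted second-best} value $\tilde\cC_n\le\cC_n$. Let
\[
\gap(u,\eta)\coloneqq W(\eta^*)-\mu(\eta)+\EE_\eta[h(u)].
\]

\begin{proposition}
\label{prop:gap}
We have $\cC=W(\eta^*)$. Moreover, there are $\kappa_1,\kappa_2>0$, depending only on the primitives, such that:
\begin{enumerate}
\item[(a)] if (IR) holds, then $\gap(u,\eta)\ge W(\eta^*)-W(\eta)+\kappa_1\Var_\eta(u)$;
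\item[(b)] if (IR) binds at $\eta^*$, then $\gap(u,\eta^*)\le\kappa_2\Var_{\eta^*}(u)$.
\end{enumerate}
\end{proposition}

The proposition reduces the problem to finding how much variance is needed to induce a quality near $\eta^*$.

\section{Convergence Rates under Imperfect Monitoring}
\label{sec:contracts}

\subsection{Binary contracts}

A contract is \emph{binary} if it takes at most two values. The test that selects between them may be any function of $\bm A$. We denote the two second-best values within this class by $\cC_n^{\bin}$ and $\tilde\cC_n^{\bin}$.

\begin{theorem}[\citealp{liu2025humans}]
\label{thm:binary}
Under Assumptions~\ref{assm:shape}--\ref{assm:interior}, there are $K_1,K_2>0$, depending only on the primitives, such that for every $c\in(0,1]$ and all sufficiently large $n$,
\[
\frac{K_1}{\sqrt{\cI\,n\log n}}\ \le\ \cC-\cC_n^{\bin}\ \le\ \cC-\tilde\cC_n^{\bin}\ \le\ \frac{K_2}{\sqrt{\cI\,n\log n}}.
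\]
\end{theorem}

As in the original theorem, the monitoring method is held fixed while $n$ grows. Since $K_1$ and $K_2$ do not depend on $c$, the bounds capture the dependence on the Fisher information. Feasibility of the restricted problem is part of the conclusion: our contract respects the given wage bounds and makes $\eta^*$ a global best response. We outline the argument here and give it in full in Appendix~\ref{apd:binary}.

\subsubsection*{Proof Sketch of Theorem~\ref{thm:binary}}

\textbf{Upper bound.} We withhold the bonus when $X\le k$.

\textbf{Step 1. Choose the contract.} Fix a bonus that exceeds the cost of raising quality from $0$ to $\eta^*$. Take the lowest $k$ at which the marginal incentive at $\eta^*$ reaches the marginal cost. Then shrink the bonus, by a factor $1-o(1)$, so that the two are equal.

\textbf{Step 2. Bound the variance.} This $k$ is at least $(1-o(1))\sqrt{\log n}$ standard deviations below the mean (Lemma~\ref{lem:threshold}). So the score is large and negative whenever the test is failed, and the first-order condition bounds the probability of failing.

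\textbf{Step 3. Rule out deviations.} The marginal incentive is single-peaked, so $\eta^*$ is optimal on an interval $[\eta_1,1]$. Below $\eta_1$, the agent loses more in expected bonus than she saves in effort.

\textbf{Lower bound.} Truncating the score gives a lower bound on the mean absolute deviation of $u$. For a binary contract, the variance is at least a constant multiple of this quantity.

\subsubsection*{Relation to the Original Proof}

For the lower bound, \citet{liu2025humans} pass to randomized tests, optimize over them to obtain a threshold rule, and then estimate its failure probability. All of this is replaced by the single inequality~\eqref{eq:truncation}. Their estimate of the failure probability, which also gives their upper bound, is a seven-part lemma. It uses Gaussian envelopes derived from a differential inequality, Stirling's formula, the location of two crossing points, and geometric series in both directions. We use none of these, since the first-order condition gives the tail bound as soon as the threshold is known to be far enough from the mean. Finally, the original proof has three further arguments: an implicit-function argument for feasibility, a convergence result for the unrestricted problem, and a second pass to track $\cI$. Here none of these points needs separate treatment.

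\subsection{Linear contracts and the general lower bound}

If we apply the Cauchy--Schwarz inequality to the first-order condition instead of truncating, we recover the companion bounds of \citet{liu2025humans}. A contract is \emph{linear} if $F_n=\alpha+\beta X/n$, and we write $\cC_n^{\lin}$ and $\tilde\cC_n^{\lin}$ for the corresponding values.

\begin{proposition}
\label{prop:linear}
Under Assumptions~\ref{assm:shape}--\ref{assm:interior}, there are $K_3,K_4>0$, depending only on the primitives, such that for every $c\in(0,1]$:
\begin{enumerate}
\item[(a)] if some linear contract induces $\eta^*$ with (IR) binding, then $\cC-\cC_n^{\lin}\le\cC-\tilde\cC_n^{\lin}\le K_3/(\cI n)$;
\item[(b)] for all sufficiently large $n$, $\cC-\tilde\cC_n\ge\cC-\cC_n\ge K_4/(\cI n)$.
\end{enumerate}
\end{proposition}

The arguments for this proposition are essentially theirs. They state (a) assuming only feasibility; we make the binding of (IR) explicit because their reduction to a variance uses it too. The comparison explains the two rates. Incentives force the standard deviation of $u$ to be at least of order $n^{-1/2}$, and its mean absolute deviation to be nearly as large. A linear contract costs the square of the former, whereas a binary contract costs the first power of the latter.

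\subsection{Extensions}

\subsubsection*{The Exact Constant for Binary Contracts}

Truncating the score at a more carefully chosen level makes our two bounds match.

\begin{proposition}
\label{prop:constant}
Under Assumptions~\ref{assm:shape}--\ref{assm:interior}, for every $c\in(0,1]$, both $\cC-\cC_n^{\bin}$ and $\cC-\tilde\cC_n^{\bin}$ equal $(K+o(1))/\sqrt{\cI\,n\log n}$, where $\log$ is the natural logarithm and
\[
K\coloneqq E'(\eta^*)\left[h'(u^*)-\frac{h(u^*)-h(U_0+E(0))}{E(\eta^*)-E(0)}\right]>0.
\]
\end{proposition}

The constant $K$ depends on neither the monitoring method nor the wage bounds. Since $\cI$ increases with $c$, a method with larger $c$ has a strictly smaller gap for all large $n$.

\section{Conclusion}

The rate $1/\sqrt{\cI n\log n}$ for binary contracts can be read from the agent's first-order condition, because $\sqrt{\cI n\log n}$ is, up to a constant, the largest size of the score that occurs often enough to provide incentives. This observation gives a short proof of the theorem of \citet{liu2025humans}, and it also gives the leading constant. The lower bound uses the Bernoulli model only through the concentration of the score. The upper bound also uses the explicit binomial likelihood, and this is the part that would need to be replaced for richer monitoring signals.

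\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Chang(2002)]{chang2002}
M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Mathematical Journal} 113(3):399--419, 2002.

\bibitem[Diaconis and Zabell(1991)]{diaconis1991}
P.~Diaconis and S.~Zabell. Closed form summation for classical distributions: Variations on a theme of de Moivre. \emph{Statistical Science} 6(3):284--302, 1991.

\bibitem[Feller(1968)]{feller1968}
W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Volume~I, third edition. Wiley, 1968.

\bibitem[Frick et~al.(2023)]{frick2023}
M.~Frick, R.~Iijima and Y.~Ishii. Monitoring with rich data. arXiv:2312.16789, 2023.

\bibitem[Hoeffding(1963)]{hoeffding1963}
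W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58(301):13--30, 1963.

\bibitem[Holmstr\"om(1979)]{holmstrom1979}
B.~Holmstr\"om. Moral hazard and observability. \emph{Bell Journal of Economics} 10(1):74--91, 1979.

\bibitem[Impagliazzo et~al.(2012)]{impagliazzo2012}
R.~Impagliazzo, C.~Moore and A.~Russell. An entropic proof of Chang's inequality. arXiv:1205.0263, 2012.

\bibitem[Liu et~al.(2025a)]{liu2025humans}
S.~Liu, H.~Wang, Z.~Ma and X.~Li. How humans help LLMs: Assessing and incentivizing human preference annotators. arXiv:2502.06387, 2025.

\bibitem[Liu et~al.(2025b)]{liu2025golden}
S.~Liu, Z.~Cai, H.~Wang, Z.~Ma and X.~Li. Incentivizing high-quality human annotations with golden questions. arXiv:2505.19134, 2025.

\bibitem[Mirrlees(1999)]{mirrlees1999}
J.~A. Mirrlees. The theory of moral hazard and unobservable behaviour: Part~I. \emph{Review of Economic Studies} 66(1):3--21, 1999. Written in 1975.

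\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Talagrand(1996)]{talagrand1996}
M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} 16(2):243--258, 1996.

\end{thebibliography}

\appendix

\section{Proofs}
\label{apd:proofs}

All limits are taken as $n\to\infty$ with $c$ and the primitives fixed. Hoeffding's inequality \citep{hoeffding1963} states that a sum $Z$ of at most $n$ independent Bernoulli variables satisfies $\PP(|Z-\EE Z|\ge t)\le2e^{-2t^2/n}$ for $t>0$. We use it only in the form
\begin{equation}
\label{eq:hoeffding}
\PP\big(|Z-\EE Z|>\sqrt{n\log n}\big)\le 2/n^2 .
\end{equation}
We write $b_j(p)\coloneqq\binom{n-1}{j}p^j(1-p)^{n-1-j}$ for $0\le j\le n-1$, and $b_{-1}\coloneqq0$.

\subsection{Proof of Proposition~\ref{prop:gap}}

\begin{proof}
With $\bar u\coloneqq\EE_\eta[u]$,
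\begin{equation}
\label{eq:decomposition}
\gap(u,\eta)=\big[W(\eta^*)-W(\eta)\big]+\big[h(\bar u)-h(U_0+E(\eta))\big]+\big[\EE_\eta h(u)-h(\bar u)\big].
\end{equation}
The second bracket is nonnegative under (IR), and it vanishes when (IR) binds. By Taylor's theorem at $\bar u$, the third lies between $\kappa_1\Var_\eta(u)$ and $\kappa_2\Var_\eta(u)$, where $\kappa_1\coloneqq\frac12\min_Jh''$ and $\kappa_2\coloneqq\frac12\max_Jh''$. This proves (a) and (b). The gap is therefore nonnegative under (IR), and it is zero for $u\equiv u^*$ and $\eta=\eta^*$. Hence $\cC=W(\eta^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:binary}}
\label{apd:binary}

\begin{proof}
\textbf{Part I: Upper bound.}

\textbf{Step 1. Choose the contract.} By Assumption~\ref{assm:range}, we can fix $\Delta$ and then $\varepsilon\in(0,\eta^*)$, depending only on the primitives, such that
\begin{equation}
\label{eq:Delta}
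E(\eta^*)-E(0)+\varepsilon E'(\eta^*)<\Delta<u^*-G_a(\underline w).
\end{equation}
Let $k$ be given by Lemma~\ref{lem:threshold} below with $p=p^*$ and $a=2E'(\eta^*)/(c\Delta)$, and let $Q(\eta)\coloneqq\PP_\eta(X\le k)$. The derivative of $\binom njp^j(1-p)^{n-j}$ in $p$ is $n(b_{j-1}(p)-b_j(p))$. Summing over $j\le k$ gives
\[
s(\eta)\coloneqq-Q'(\eta)=\frac{cn}{2}\,b_k(p(\eta)).
\]
Define
\[
\Delta_n\coloneqq\frac{E'(\eta^*)}{s(\eta^*)},\qquad q_n\coloneqq Q(\eta^*),\qquad
u\coloneqq u^*+\Delta_n\big(q_n-\ind\{X\le k\}\big).
\]
Then (IR) binds at $\eta^*$, and $\Delta_n\to\Delta$ because $nb_k(p^*)\to a$.

\textbf{Step 2. Bound the variance.} By Lemma~\ref{lem:threshold}, $-S_{\eta^*}\ge(1-o(1))\sqrt{\cI n\log n}$ on the event $\{X\le k\}$. So \eqref{eq:score} gives
\begin{equation}
\label{eq:tail}
E'(\eta^*)=\Delta_n\,\EE_{\eta^*}\big[-S_{\eta^*}\ind\{X\le k\}\big]\ge(1-o(1))\,\Delta_nq_n\sqrt{\cI n\log n}.
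\end{equation}
Thus, for large $n$,
\[
\Var_{\eta^*}(u)\le\Delta_n^2q_n\le\frac{2\Delta E'(\eta^*)}{\sqrt{\cI n\log n}}.
\]
Also $q_n\to0$, so the two values of $u$ tend to $u^*$ and $u^*-\Delta$. Both are interior points of $J$, so the wage bounds hold for large $n$.

\textbf{Step 3. Rule out deviations.} We must show that $\eta^*$ minimizes $L\coloneqq E+\Delta_nQ$ on $[0,1]$. The function $b_k(p)$ strictly increases up to $p=k/(n-1)$ and strictly decreases afterwards, and $k/(n-1)<p^*$ for large $n$ by Lemma~\ref{lem:threshold}. Hence
\[
\{\eta\in[0,1]:\ \Delta_ns(\eta)\ge E'(\eta^*)\}=[\eta_1,\eta^*]
\]
for some $\eta_1\ge0$. Since $E'$ is nondecreasing, $L'=E'-\Delta_ns$ is nonpositive on $[\eta_1,\eta^*]$ and nonnegative on $[\eta^*,1]$. So $\eta^*$ minimizes $L$ on $[\eta_1,1]$.

For $\eta<\eta_1$ we have
\[
\Delta_nQ(\eta)\ge\Delta_nQ(\eta^*-\varepsilon)-\varepsilon E'(\eta^*).
\]
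If $\eta\le\eta^*-\varepsilon$, this holds because $Q$ is decreasing. Otherwise it holds because $\Delta_ns<E'(\eta^*)$ on $[\eta^*-\varepsilon,\eta]$, an interval of length at most $\varepsilon$. Since $k/n\to p^*>p(\eta^*-\varepsilon)$, \eqref{eq:hoeffding} gives $Q(\eta^*-\varepsilon)\to1$. Therefore, uniformly in $\eta<\eta_1$,
\[
L(\eta)\ge E(0)+\Delta-\varepsilon E'(\eta^*)-o(1).
\]
By \eqref{eq:Delta}, this exceeds $L(\eta^*)=E(\eta^*)+o(1)$ for large $n$. So $(u,\eta^*)$ is feasible, and Proposition~\ref{prop:gap}(b) gives the upper bound with $K_2=2\kappa_2\Delta E'(\eta^*)$.

\medskip
\textbf{Part II: Lower bound.} Let $(u,\eta)$ be any feasible pair, and let $N\coloneqq[\eta^*/2,(1+\eta^*)/2]$. If $\eta\notin N$, then Proposition~\ref{prop:gap}(a) and the strict concavity of $W$ bound the gap below by a positive constant, which suffices for large $n$. So assume $\eta\in N$, and write $p=p(\eta)$ and $\bar u=\EE_\eta[u]$.

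\textbf{Step 1. Truncate the score.} Since $\eta$ is interior, (IC) and \eqref{eq:score} give
\begin{equation}
\label{eq:foc}
\EE_\eta[(u-\bar u)S_\eta]=E'(\eta)\ge E'(\eta^*/2).
\end{equation}
We have $c\le\sqrt\cI$ and $4p(1-p)\ge1-\eta\ge(1-\eta^*)/2$. Hence $|S_\eta|\le\lambda\sqrt\cI\,|X-np|$ with $\lambda\coloneqq4/(1-\eta^*)$. Split according to whether $|X-np|\le\sqrt{n\log n}$, and use \eqref{eq:hoeffding} and $|X-np|\le n$ on the complement. For any function $Y$ of $\bm A$, this gives
\begin{equation}
\label{eq:truncation}
\EE_\eta|YS_\eta|\le\lambda\sqrt\cI\,\Big(\sqrt{n\log n}\;\EE_\eta|Y|+\frac2n\max|Y|\Big).
\end{equation}
Take $Y=u-\bar u$, which is bounded by the length of $J$. By \eqref{eq:foc}, for all $n$ beyond a bound that does not depend on $(u,\eta)$,
\[
\EE_\eta|u-\bar u|\ge\frac{E'(\eta^*/2)}{2\lambda\sqrt{\cI n\log n}}.
\]

\textbf{Step 2. Use that the contract is binary.} Suppose that $u$ takes two values at distance $D$, with probabilities $q$ and $1-q$. The agent weakly prefers $\eta$ to $0$, so $D\ge E(\eta)-E(0)\ge E(\eta^*/2)-E(0)>0$. Therefore
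\[
\Var_\eta(u)=D^2q(1-q)=\frac D2\,\EE_\eta|u-\bar u|
\ge\frac{\big(E(\eta^*/2)-E(0)\big)\,E'(\eta^*/2)}{4\lambda\sqrt{\cI n\log n}}.
\]
Proposition~\ref{prop:gap}(a) now gives the lower bound.
\end{proof}

\subsection{Technical Lemma}

\begin{lemma}
\label{lem:threshold}
Fix $p\in(0,1)$ and $a>0$. For large $n$ there is a least integer $k$ with $nb_k(p)\ge a$, and it satisfies
\[
k/n\to p,\qquad nb_k(p)\to a,\qquad np-k\ge(1-o(1))\sqrt{p(1-p)\,n\log n}.
\]
\end{lemma}

\begin{proof}
The numbers $b_j=b_j(p)$ are the probabilities of the $\mathrm{Binomial}(n-1,p)$ law, and
\begin{equation}
\label{eq:ratio}
\frac{b_j}{b_{j-1}}=1+\frac{np-j}{j(1-p)}\qquad(1\le j\le n-1).
\end{equation}
So the largest is $b_M$, where $M\coloneqq\lfloor np\rfloor$. Chebyshev's inequality puts mass at least $3/4$ on the at most $3\sqrt n$ integers within $\sqrt n$ of the mean, so $b_M\ge1/(4\sqrt n)$. Hence $k$ exists for large $n$, and $k\le M$.

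Since $b_k\ge a/n>2/n^2$ for large $n$, \eqref{eq:hoeffding} forces $|k-(n-1)p|\le\sqrt{n\log n}$, and so $k/n\to p$. Then $b_k/b_{k-1}\to1$ by \eqref{eq:ratio}, and $nb_{k-1}<a\le nb_k$ gives $nb_k\to a$. Finally, multiplying \eqref{eq:ratio} over $k\le j\le M$ and using $1+x\le e^x$,
\[
\frac{\sqrt n}{4a}\le\frac{b_M}{b_{k-1}}\le\exp\bigg(\sum_{j=k}^M\frac{np-j}{k(1-p)}\bigg)\le\exp\bigg(\frac{(np-k+1)^2}{2k(1-p)}\bigg).
\]
Taking logarithms and using $k/n\to p$ proves the last claim.
\end{proof}

This completes the proof of Theorem~\ref{thm:binary}. The remaining two subsections prove the supplements.

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
(a) Let $u=G_a(\alpha+\beta X/n)$ be the given contract, and compute all moments at $\eta^*$. By \eqref{eq:foc}, $\Cov(u,X)>0$, so $\beta>0$. Let $g_1$ and $g_2$ be the minimum and maximum of $G_a'$ on $[\underline w,\overline w]$. For an independent copy $(u',X')$ of $(u,X)$,
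\[
(u-u')(X-X')\ge\frac{g_1\beta}{n}(X-X')^2,\qquad (u-u')^2\le\Big(\frac{g_2\beta}{n}\Big)^2(X-X')^2.
\]
Taking expectations shows that the correlation of $u$ with $X$, and hence with $S_{\eta^*}$, is at least $g_1/g_2$. By \eqref{eq:foc}, $E'(\eta^*)\ge(g_1/g_2)\sqrt{\Var(u)\,\cI n}$. Now apply Proposition~\ref{prop:gap}(b).

(b) As in Part~II, we may assume $\eta\in N$. By \eqref{eq:foc} and the Cauchy--Schwarz inequality,
\[
E'(\eta^*/2)^2\le\Var_\eta(u)\,\EE_\eta S_\eta^2\le\Var_\eta(u)\,\lambda^2\cI n/4 .
\]
Now apply Proposition~\ref{prop:gap}(a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:constant}}

\begin{proof}
Let $\Delta_*\coloneqq E(\eta^*)-E(0)$. For $0<x\le u^*-G_a(\underline w)$, let
\[
\psi(x)\coloneqq h'(u^*)-\frac{h(u^*)-h(u^*-x)}{x}.
\]
Since $h$ is strictly convex, $\psi$ is positive, continuous and increasing, and $K=E'(\eta^*)\psi(\Delta_*)$. Consider binary contracts in which $u=v_n-\Delta_n$ with probability $q_n$ and $u=v_n$ otherwise. If $v_n\to u^*$, $\Delta_n\to\Delta>0$ and $q_n\to0$, then the third bracket of \eqref{eq:decomposition} equals
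\begin{equation}
\label{eq:jensen}
\big[h(v_n)-h(v_n-q_n\Delta_n)\big]-q_n\big[h(v_n)-h(v_n-\Delta_n)\big]=\Delta_nq_n\big(\psi(\Delta)+o(1)\big).
\end{equation}

\textbf{Upper bound.} For the contract of Part~I, the other two brackets vanish. So \eqref{eq:tail} and \eqref{eq:jensen} give
\[
\limsup_n\sqrt{\cI n\log n}\,(\cC-\tilde\cC_n^{\bin})\le E'(\eta^*)\psi(\Delta).
\]
Every $\Delta$ slightly above $\Delta_*$ satisfies \eqref{eq:Delta} for some $\varepsilon$, so we may let $\Delta\downarrow\Delta_*$.

\textbf{Lower bound.} Take feasible binary pairs $(u_n,\eta_n)$ with payoff within $1/n$ of $\cC_n^{\bin}$, and describe them by $v_n$, $\Delta_n\ge0$ and $q_n$ as above. Pass to a subsequence along which $\sqrt{\cI n\log n}\,\gap(u_n,\eta_n)$ tends to its lower limit and $\Delta_n$ tends to some $\Delta$. The gaps tend to zero by Theorem~\ref{thm:binary}, and hence so does each bracket of \eqref{eq:decomposition}. Thus
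\[
\eta_n\to\eta^*,\qquad v_n-q_n\Delta_n\to u^*,\qquad \Delta_n^2q_n(1-q_n)\to0.
\]
Zero effort earns at least the low wage, so (IC) gives $\Delta_n(1-q_n)\ge E(\eta_n)-E(0)\to\Delta_*$. It follows that $\Delta\ge\Delta_*$, $q_n\to0$ and $v_n\to u^*$, so \eqref{eq:jensen} applies.

Fix $\delta>0$, let $t\coloneqq(1+\delta)\sqrt{\cI n\log n}$, and work under $\eta_n$, with $S=S_{\eta_n}$ and $p=p(\eta_n)$. Bernstein's inequality \citep[Chapter~2]{boucheron2013} states that, for $x>0$,
\[
\PP(|X-np|\ge x)\le2\exp\Big(-\frac{x^2}{2np(1-p)+2x/3}\Big).
\]
Since $\cI(\eta_n)\to\cI$, the level $|S|=t$ corresponds to $x=(1+\delta+o(1))\sqrt{p(1-p)n\log n}$. Hence $\PP(|S|>t)\le n^{-1/2-\delta}$ for large $n$. Then \eqref{eq:truncation} with $Y=\ind\{|S|>t\}$ shows that $\EE[|S|\ind\{|S|>t\}]\to0$. By \eqref{eq:foc},
\[
E'(\eta_n)=\Delta_n\,\EE\big[-S\,\ind\{u_n<v_n\}\big]\le\Delta_nq_nt+o(1).
\]
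Together with \eqref{eq:decomposition} and \eqref{eq:jensen}, this yields
\[
\liminf_n\sqrt{\cI n\log n}\,(\cC-\cC_n^{\bin})\ge\frac{E'(\eta^*)\psi(\Delta)}{1+\delta}\ge\frac{K}{1+\delta}.
\]
Letting $\delta\downarrow0$ and using $\tilde\cC_n^{\bin}\le\cC_n^{\bin}$ finishes the proof.
\end{proof}

\end{document}
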